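\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Bel}{\mathcal{S}}
\newcommand{\He}{\tilde{\mathcal{H}}}
\newcommand{\tchi}{\tilde{\chi}}
\newcommand{\gm}[1]{\mathscr{#1}}

\title{A Short Proof of the Value Bounds for Finite Zero-sum Stochastic
Games with Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-player zero-sum stochastic games with a finite horizon and finite state,
action and observation sets are studied. Common information is assumed never
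to be forgotten, and common and private information are updated by fixed
rules. Perfect recall is not assumed. Kartik and Nayyar showed that two
dynamic programs solve an expanded game in which past prescriptions are
public, and that the two resulting numbers lie between the lower and upper
values of the original game. A short, self-contained proof of this theorem is
given, including the optimality of the strategies that the programs produce
in the expanded game. Both parts of the theorem follow from one telescoping
identity and one greedy reply, built forward in time on a finite tree. When
one player is completely informed and the other remembers its own
observations and actions, the same argument, together with the classical
existence of equilibria under perfect recall, recovers Kartik and Nayyar's
equilibrium strategy for the informed player.
\end{abstract}

\section{Introduction}

An attacker and a defender who act on the same system seldom see the same
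data. What either of them can infer from a public signal then depends on the
strategy of the other, and this obstructs the usual backward induction. If the
players can also forget some of their private data, the game need not even
have a value in behavioral strategies.

Kartik and Nayyar \cite{KN} proved that dynamic programming is still
informative in this situation. Their model is finite, and each player's
information consists of a growing common part and a recursively updated
private part (Assumption~\ref{as:info} below). They define a min-max and a
max-min dynamic program on beliefs, with outputs $v^u$ and $v^l$. Their main
result, Theorems~1 and~2 of \cite{KN}, has two parts: (i) the programs give
the upper and lower values of an expanded game, together with min-max and
max-min strategies in that game; (ii) $v^l$ and $v^u$ lie between the lower
and upper values of the original game, and so equal its value when it has
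one.\footnote{Results and appendices of \cite{KN} are numbered as in the arXiv
version.}

In \cite{KN} the two parts have separate proofs. Part (i) uses a best response
to an arbitrary strategy of the expanded game, which leads to an auxiliary
Markov decision process on an uncountable set of histories. Part (ii) uses a
transfer of strategies between games and a coupling. Our observation is that
the response need not be a best one. It only has to secure $v^u$, and the
maximizer can do that greedily, moving forward through the finite tree of
common histories. The greedy reply is a finite table indexed by common
histories, so \emph{it is already a strategy of the original game}. One
construction therefore serves both (i) and (ii).

\subsection{Related Work}

\begin{enumerate}
\item \emph{The common information approach:} Prescriptions and common
information beliefs come from the work of Nayyar, Mahajan and Teneketzis on
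teams \cite{NMT}. The virtual game is from \cite{NGLB}, where beliefs are
assumed not to depend on strategies. The approach of \cite{KN} builds on that
of Nayyar and Gupta \cite{NG}, who treated pure strategies in a more
structured model.

\item \emph{Zero-sum games with perfect recall:} Bellman equations on
occupancy states or public beliefs are studied in
\cite{Buffet,Sokota,Escudie25,Escudie26}. In these models the minimax theorem
and Kuhn's theorem supply a value, and the derivation in \cite{Buffet} uses
both. They do not cover games without a value, which Theorem~\ref{thm:main}
allows.

\item \emph{Verification arguments:} Writing a total cost as an initial value
plus a sum of one-step Bellman differences is a standard device. A familiar
instance is the performance difference lemma of Kakade and Langford
\cite{KL}. Replying stage by stage to a known strategy, using the posteriors
that it induces, is classical in repeated games with incomplete information
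\cite{AM,MSZ}. We use both ideas.
\end{enumerate}

The closest work is \cite{KN} and its extension to competing teams by Kartik,
Nayyar and Mitra \cite{KNM}, which follows the same route. These contain the
only proofs of the full statement that we know. The theorems below are those
of \cite{KN}, and three of our ingredients also appear there: unrolling the
prescriptions along a common history, extending a value function homogeneously
(see also \cite{LS}), and averaging an informed player's strategy over its
private past.

\subsection{Contributions}

\begin{enumerate}
\item We prove Theorems~1 and~2 of \cite{KN} together, under their original
hypotheses. The proof is Appendices~\ref{app:select}--\ref{app:main}, and it
replaces Appendices~A--G of \cite{KN}. The best-response decision process,
its dynamic program and the coupling between games are no longer needed.
Attainment of the stage optima is proved without equicontinuous families and
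without citing a measurable selection theorem.

\item For the model of Section~\ref{sec:one}, in which player 1 is completely
informed, we obtain Theorem~3 of \cite{KN} from the same greedy reply. The
reply works against strategies that use the whole history, so no preliminary
reduction of private information is required.
\end{enumerate}

\subsection{Notation}

Capital letters are random variables and lower case letters are their values.
Subscripts refer to time and superscripts to players. Omitting the player
index gives the pair, as in $U_t=(U^1_t,U^2_t)$, and $X_{1:t}$ means
$(X_1,\dots,X_t)$. The set of distributions on a finite set $\mathcal A$ is
$\Delta\mathcal A$. The sum of the entries of a nonnegative vector $\nu$ is
$|\nu|$.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:virtual} define the games.
Section~\ref{sec:dp} states the two lemmas and the main theorem.
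Section~\ref{sec:one} treats a completely informed player, and
Section~\ref{sec:conc} concludes. The appendices contain the proofs.

\section{Problem Formulation}\label{sec:model}

At times $t=1,\dots,T$, players $i=1,2$ choose actions
$U^i_t\in\mathcal U^i_t$. The state $X_t\in\mathcal X_t$ and the observations
$Y^i_t$ satisfy
\begin{equation}\label{eq:dyn}
X_{t+1}=f_t(X_t,U_t,W^s_t),\qquad Y^i_t=h^i_t(X_t,U_{t-1},W^i_t),
\end{equation}
with no action argument in $h^i_1$. All these variables take finitely many
values. The initial state $X_1$ and all the noises are mutually independent.

\subsection{Information Structure}

At time $t$, player $i$ knows a subcollection of $\{Y_{1:t},U_{1:t-1}\}$. It
consists of the \emph{common information} $C_t$, which both players know, and
the \emph{private information} $P^i_t\in\mathcal P^i_t$.

\begin{assumption}\label{as:info}
There are fixed maps $\zeta_{t+1}$ and $\xi^i_{t+1}$ such that
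\[
C_{t+1}=(C_t,Z_{t+1}),\quad
Z_{t+1}=\zeta_{t+1}(P_t,U_t,Y_{t+1}),\quad
P^i_{t+1}=\xi^i_{t+1}(P^i_t,U^i_t,Y^i_{t+1}).
\]
\end{assumption}

Let $\C_1$ be the support of $C_1$, and put
$\C_{t+1}=\C_t\times\mathcal Z_{t+1}$, where $\mathcal Z_{t+1}$ is the range
of $\zeta_{t+1}$. We regard $\C_t$ as level $t$ of a finite tree, in which the
children of a node $c$ are the nodes $(c,z)$. Some nodes may be unreachable.

Write $\Theta_t=(X_t,P^1_t,P^2_t)$. By \eqref{eq:dyn} and
Assumption~\ref{as:info}, $(\Theta_{t+1},Z_{t+1})$ is a fixed function of
$(\Theta_t,U_t)$ and the noises $W^s_t,W^1_{t+1},W^2_{t+1}$. Averaging over
these noises gives a transition kernel $q_t(\theta',z\mid\theta,u)$ that
involves no strategies. Variables at time $T+1$ carry no cost and may be taken
constant.

\subsection{Strategies and Values}

A behavioral strategy $g^i\in\G^i$ is a sequence of maps
$g^i_t:\mathcal P^i_t\times\C_t\to\Delta\mathcal U^i_t$. The action $U^i_t$ is
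drawn from $g^i_t(P^i_t,C_t)$, using fresh independent randomness for each
player and time. Given stage costs $\ell_t$, player 1 minimizes and player 2
maximizes
\[
J(g^1,g^2)=\E\sum_{t=1}^T\ell_t(X_t,U_t).
\]
This is the game $\gm G$. Its upper and lower values are
\[
S^u(\gm G)=\inf_{g^1}\sup_{g^2}J(g^1,g^2),\qquad
S^l(\gm G)=\sup_{g^2}\inf_{g^1}J(g^1,g^2).
\]
A strategy attaining the outer infimum is a \emph{min-max} strategy, and one
attaining the outer supremum is a \emph{max-min} strategy. The same terms
apply to the other games below. In any game $S^l\le S^u$. When equality holds,
the common number is the \emph{value}. This happens in particular if there is
a Nash equilibrium, that is, a saddle point of $J$.

\section{Virtual Games $\gm G_v$ and $\gm G_e$}\label{sec:virtual}

A \emph{prescription} for player $i$ at time $t$ is a map
$\gamma^i:\mathcal P^i_t\to\Delta\mathcal U^i_t$. We write $\gamma^i(p^i;u^i)$
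for the probability of $u^i$ under $\gamma^i(p^i)$. The set $\B^i_t$ of
prescriptions is a finite product of simplices. In both virtual games, player
$i$ chooses $\Gamma^i_t\in\B^i_t$, and $U^i_t$ is drawn from
$\Gamma^i_t(P^i_t)$. Dynamics, randomization and costs are those of $\gm G$,
and $J$ again denotes the expected total cost.

In the \emph{virtual game} $\gm G_v$, the choice has the form
$\Gamma^i_t=\chi^i_t(C_t)$. This is $\gm G$ in the notation
$\chi^i_t(c)=g^i_t(\cdot,c)$, and we identify the two games.

In the \emph{expanded game} $\gm G_e$, the choice may also depend on the
earlier prescriptions of both players:
$\Gamma^i_t=\tchi^i_t(C_t,\Gamma_{1:t-1})$. Let $\He^i$ be the set of these
strategies. The ones that ignore $\Gamma_{1:t-1}$ are the strategies of
$\gm G$, so
\[
\G^i\subseteq\He^i.
\]
The reader may admit all maps $\tchi^i_t$ or only Borel ones. The proofs apply
to either convention.

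A profile $(\tchi^1,\tchi^2)$ attaches a pair of prescriptions $\gamma_c$ to
each node of the tree, one level after another. If $c\in\C_t$ has ancestors
$c_1,\dots,c_{t-1}$, set
\begin{equation}\label{eq:gamma}
\gamma^i_c=\tchi^i_t(c,\gamma_{c_1},\dots,\gamma_{c_{t-1}}),\qquad i=1,2.
\end{equation}
By induction $\Gamma_t=\gamma_{C_t}$. In particular, every expectation under a
fixed profile is a finite sum.

\section{The Dynamic Programming Characterization}\label{sec:dp}

\subsection{The Min-max and Max-min Programs}

Let $\Bel_t=\Delta(\mathcal X_t\times\mathcal P^1_t\times\mathcal P^2_t)$. For
$\theta=(x,p^1,p^2)$ and $\gamma\in\B^1_t\times\B^2_t$, put
$\gamma(\theta;u)=\gamma^1(p^1;u^1)\gamma^2(p^2;u^2)$. For $\pi\in\Bel_t$,
define the number $\tilde\ell_t$ and the nonnegative vector $Q_t$ by
\begin{align*}
\tilde\ell_t(\pi,\gamma)&=\sum_{\theta,u}\pi(\theta)\,\gamma(\theta;u)\,\ell_t(x,u),\\
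Q_t(\pi,\gamma,z)&=\sum_{\theta,u}\pi(\theta)\,\gamma(\theta;u)\,q_t(\cdot,z\mid\theta,u).
\end{align*}
Fix any Borel \emph{belief update} $F_t$ with values in $\Bel_{t+1}$ such that
\begin{equation}\label{eq:F}
Q_t(\pi,\gamma,z)=|Q_t(\pi,\gamma,z)|\,F_t(\pi,\gamma,z).
\end{equation}
Thus $F_t$ is Bayes' rule where $Q_t\ne0$ and is arbitrary elsewhere, exactly
as in \cite{KN}.

For $c\in\C_1$, let $\pi_c$ be the law of $\Theta_1$ given $C_1=c$. Define
$\Pi_1=\pi_{C_1}$ and $\Pi_{t+1}=F_t(\Pi_t,\Gamma_t,Z_{t+1})$. Then $\Pi_t$ is
a fixed Borel function of $(C_t,\Gamma_{1:t-1})$. Under a given profile,
$\Pi_t=\pi_{C_t}$, where
\begin{equation}\label{eq:pi}
\pi_{(c,z)}=F_t(\pi_c,\gamma_c,z),\qquad c\in\C_t.
\end{equation}
We call $\gamma_c$ and $\pi_c$ the \emph{labels} of the node $c$.

The two programs start from $V^u_{T+1}=V^l_{T+1}=0$ and set, for
$t=T,\dots,1$,
\begin{gather}
w^k_t(\pi,\gamma)=\tilde\ell_t(\pi,\gamma)
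+\sum_z|Q_t(\pi,\gamma,z)|\,V^k_{t+1}\big(F_t(\pi,\gamma,z)\big),
\qquad k\in\{u,l\},\label{eq:w}\\
V^u_t(\pi)=\inf_{\gamma^1}\sup_{\gamma^2}w^u_t(\pi,\gamma),\qquad
V^l_t(\pi)=\sup_{\gamma^2}\inf_{\gamma^1}w^l_t(\pi,\gamma).\label{eq:V}
\end{gather}
Their outputs are $v^u=\E V^u_1(\Pi_1)$ and $v^l=\E V^l_1(\Pi_1)$.

\begin{lemma}\label{lem:select}
The functions in \eqref{eq:w} and \eqref{eq:V} are continuous, and all extrema
in \eqref{eq:V} are attained. There are Borel maps $\Xi^i_t:\Bel_t\to\B^i_t$
such that, for all $\pi$,
\[
V^u_t(\pi)=\max_{\gamma^2}w^u_t(\pi,\Xi^1_t(\pi),\gamma^2),\qquad
V^l_t(\pi)=\min_{\gamma^1}w^l_t(\pi,\gamma^1,\Xi^2_t(\pi)).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:select}.
\end{proof}

\begin{definition}
Given any such maps, $\tchi^{i*}\in\He^i$ is the strategy that chooses
$\Gamma^i_t=\Xi^i_t(\Pi_t)$ at each time $t$.
\end{definition}

\subsection{Upper and Lower Values}

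Let $A_t(\pi,\gamma)=w^u_t(\pi,\gamma)-V^u_t(\pi)$. By Lemma~\ref{lem:select},
for all $\pi$ and $\gamma^1$,
\begin{equation}\label{eq:signs}
\max_{\gamma^2}A_t(\pi,\Xi^1_t(\pi),\gamma^2)=0
\le\max_{\gamma^2}A_t(\pi,\gamma^1,\gamma^2).
\end{equation}
So player 1 can force $A_t\le0$, and any known prescription of player 1 has a
reply with $A_t\ge0$. The next lemma turns these signs into bounds on the
total cost.

\begin{lemma}\label{lem:identity}
Under every profile of $\gm G_e$, $\Pi_t$ is almost surely the conditional law
of $\Theta_t$ given $(C_t,\Gamma_{1:t-1})$, and
\begin{equation}\label{eq:identity}
J=v^u+\sum_{t=1}^T\sum_{c\in\C_t}\Py(C_t=c)\,A_t(\pi_c,\gamma_c).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:identity}.
\end{proof}

\begin{theorem}[Theorems 1 and 2 of \cite{KN}]\label{thm:main}
For the finite model of Section~\ref{sec:model}, under
Assumption~\ref{as:info},
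\[
S^l(\gm G)=S^l(\gm G_v)\;\le\;S^l(\gm G_e)=v^l\;\le\;
v^u=S^u(\gm G_e)\;\le\;S^u(\gm G_v)=S^u(\gm G).
\]
In $\gm G_e$, the strategy $\tchi^{1*}$ is min-max and the strategy
$\tchi^{2*}$ is max-min. If $\gm G$ has a value, and in particular if it has a
Nash equilibrium, that value equals both $v^l$ and $v^u$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Avoiding best responses also removes a technical obstacle, because they need
not exist in $\gm G_e$. Take $T=2$, a trivial state, no observations, and total
cost $U^2_1+U^1_2$, where both actions lie in $\{0,1\}$. Let $a$ be the
probability that $\Gamma^2_1$ gives to action 1. Suppose that player 1 plays
$U^1_2=1$ if $a<1$ and $U^1_2=0$ if $a=1$. The expected cost is $1+a$ for
$a<1$ and $1$ for $a=1$, so its supremum is not attained. The exact best
response invoked in Appendix~G of \cite{KN} should therefore be read as an
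approximate one. The greedy reply of Appendix~\ref{app:main} always exists.
\end{remark}

\section{Games with One Completely Informed Player}\label{sec:one}

\subsection{System Model}

Keep the finite dynamics \eqref{eq:dyn}, with $Y^1_t=X_t$. Let
$\gm G^{\mathrm{special}}$ be the game with
\[
C_t=\{Y^2_{1:t},U^2_{1:t-1}\},\qquad
P^1_t=\{X_{1:t},U^1_{1:t-1}\},\qquad P^2_t=\varnothing.
\]
Let $\gm H$ be the same game with $P^1_t=X_t$. Both satisfy
Assumption~\ref{as:info}. In this section $Q_t$, $\Xi^1_t$, $v^u$ and $v^l$
are those of $\gm H$, and we identify $\Theta_t$ with $X_t$.

The increment $z=(y^2,u^2)$ reveals player 2's action. Hence
$Q_t(\pi,\gamma,z)=\gamma^2(u^2)R_t(\pi,\gamma^1,z)$, where
\[
R_t(\pi,\gamma^1,z)=\sum_{x,u^1}\pi(x)\,\gamma^1(x;u^1)\,q_t(\cdot,z\mid x,u^1,u^2).
\]
As in \cite{KN}, take $F_t=R_t/|R_t|$ when $R_t\neq0$, and the uniform
distribution otherwise. This update satisfies \eqref{eq:F} and does not depend
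on $\gamma^2$, so we may write it as $F_t(\pi,\gamma^1,z)$.

\subsection{An Equilibrium Strategy for Player 1}

Starting from $\pi^*_c=\pi_c$ for $c\in\C_1$, define
\[
g^{1*}_t(\cdot,c)=\Xi^1_t(\pi^*_c),\qquad
\pi^*_{(c,z)}=F_t\big(\pi^*_c,\Xi^1_t(\pi^*_c),z\big),\qquad c\in\C_t.
\]
This strategy acts on the current state and the current belief alone.

\begin{theorem}[Theorem 3 and Lemmas 6 and 8 of \cite{KN}]\label{thm:one}
The games $\gm G^{\mathrm{special}}$ and $\gm H$ both have value $v^u=v^l$.
There is a strategy $g^{2*}$ such that $(g^{1*},g^{2*})$ is a Nash equilibrium
of both.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

\section{Conclusion}\label{sec:conc}

In the finite model of Kartik and Nayyar, the cost of any profile equals the
output of the min-max program plus a weighted sum of one-step differences over
the tree of common histories. In the expanded game the minimizer can make
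every difference nonpositive. Against any fixed strategy, the maximizer can
make every difference nonnegative with a strategy of the original game. These
two facts, and their mirror images, solve the expanded game and bound the
values of the original one.

\appendix

\section{Proof of Lemma \ref{lem:select}}\label{app:select}

Suppose that $V^u_{t+1}$ is continuous, as it is for $t=T$. The function
$\bar V(\nu)=|\nu|V^u_{t+1}(\nu/|\nu|)$, with $\bar V(0)=0$, is continuous on
nonnegative vectors; at $0$ this holds because $V^u_{t+1}$ is bounded. By
\eqref{eq:F},
\[
w^u_t(\pi,\gamma)=\tilde\ell_t(\pi,\gamma)+\sum_z\bar V\big(Q_t(\pi,\gamma,z)\big).
\]
Since $\tilde\ell_t$ and $Q_t$ are polynomial in $(\pi,\gamma)$, the function
$w^u_t$ is continuous on a product of compact sets, hence uniformly
continuous. So $M(\pi,\gamma^1)=\max_{\gamma^2}w^u_t(\pi,\gamma)$ and
$V^u_t(\pi)=\min_{\gamma^1}M(\pi,\gamma^1)$ are attained and continuous. This
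completes the induction.

For a Borel minimizer we use the classical device of taking a least parameter.
Let $\phi:[0,1]\to\B^1_t$ be continuous and onto, for example a Peano curve
filling a cube that contains $\B^1_t$, followed by the nearest-point
projection onto this convex set. The set
$K=\{(\pi,s):M(\pi,\phi(s))=V^u_t(\pi)\}$ is compact and has a nonempty section
at each $\pi$. Let $r(\pi)$ be the least $s$ in that section. Each set
$\{\pi:r(\pi)\le a\}$ is the projection of $K\cap\{s\le a\}$ and so is compact.
Thus $\Xi^1_t=\phi\circ r$ is Borel. The max-min program is treated in the
same way. \qed

\section{Proof of Lemma \ref{lem:identity}}\label{app:identity}

Write $m_c=\Py(C_t=c)$ for $c\in\C_t$. We have $\Gamma_t=\gamma_{C_t}$, and
each step uses fresh randomness, so
\begin{multline}\label{eq:step}
\Py(C_t=c,\,\Theta_t=\theta,\,U_t=u,\,\Theta_{t+1}=\theta',\,Z_{t+1}=z)\\
=\Py(C_t=c,\,\Theta_t=\theta)\,\gamma_c(\theta;u)\,q_t(\theta',z\mid\theta,u).
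\end{multline}
We claim that $\Py(C_t=c,\Theta_t=\cdot)=m_c\pi_c$. This holds for $t=1$ by
definition. If it holds at $t$, then summing \eqref{eq:step} over $\theta,u$
and using \eqref{eq:F} and \eqref{eq:pi} gives
\[
\Py\big(C_{t+1}=(c,z),\,\Theta_{t+1}=\cdot\big)
=m_c\,Q_t(\pi_c,\gamma_c,z)=m_c\,|Q_t(\pi_c,\gamma_c,z)|\,\pi_{(c,z)}.
\]
Taking total masses shows that $m_{(c,z)}=m_c|Q_t(\pi_c,\gamma_c,z)|$, and the
claim follows at $t+1$. Since $\Gamma_{1:t-1}$ is a function of $C_t$, this
proves the first assertion.

By the claim and \eqref{eq:step},
$\E\ell_t(X_t,U_t)=\sum_{c\in\C_t}m_c\tilde\ell_t(\pi_c,\gamma_c)$. Together
with \eqref{eq:w} and the formula for $m_{(c,z)}$, this yields
\[
\sum_{c\in\C_t}m_cA_t(\pi_c,\gamma_c)=\E\ell_t(X_t,U_t)
+\sum_{c\in\C_{t+1}}m_cV^u_{t+1}(\pi_c)-\sum_{c\in\C_t}m_cV^u_t(\pi_c).
\]
Summed over $t$, the right side telescopes to $J-v^u$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

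\noindent\textbf{(a)} \emph{For every $\tchi^2\in\He^2$, we have
$J(\tchi^{1*},\tchi^2)\le v^u$.}

Under this profile $\gamma^1_c=\Xi^1_t(\pi_c)$ at every node. By
\eqref{eq:signs}, every term of the sum in \eqref{eq:identity} is nonpositive.

\medskip
\noindent\textbf{(b)} \emph{For every $\tchi^1\in\He^1$, there is
$g^2\in\G^2$ with $J(\tchi^1,g^2)\ge v^u$.}

We define $g^2$ level by level. Once $g^2_1,\dots,g^2_{t-1}$ are chosen,
\eqref{eq:gamma} and \eqref{eq:pi} determine all labels on earlier levels, and
also $\pi_c$ and $\gamma^1_c$ for each $c\in\C_t$. At each of these finitely
many nodes, use \eqref{eq:signs} to choose $\gamma^2_c$ with
$A_t(\pi_c,\gamma^1_c,\gamma^2_c)\ge0$, and put $g^2_t(\cdot,c)=\gamma^2_c$.
Later choices do not change these labels. Under $(\tchi^1,g^2)$, every term of
the sum in \eqref{eq:identity} is therefore nonnegative.

\medskip
Since $\G^2\subseteq\He^2$, statements (b) and (a) give
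\[
v^u\le S^u(\gm G_e)\le\sup_{\tchi^2}J(\tchi^{1*},\tchi^2)\le v^u.
\]
So $S^u(\gm G_e)=v^u$, and $\tchi^{1*}$ is min-max. Since
$\G^1\subseteq\He^1$ and the reply in (b) belongs to $\G^2$, statement (b)
also gives $v^u\le S^u(\gm G)$.

Exchange the players and negate the costs. The min-max program of the new game
has value functions $-V^l_t$ and minimizers $\Xi^2_t$. Hence
$S^l(\gm G)\le v^l=S^l(\gm G_e)$, and $\tchi^{2*}$ is max-min. Finally,
$S^l(\gm G_e)\le S^u(\gm G_e)$ holds as in any game, and $\gm G_v$ is $\gm G$.
If $\gm G$ has a value, the two ends of the chain coincide. \qed

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

Because $F_t$ ignores $\gamma^2$, the profiles $(g^{1*},g^2)$ and
$(\tchi^{1*},g^2)$ have the same labels for every $g^2$, with beliefs
$\pi^*_c$. They thus have the same cost, and (a) gives
\begin{equation}\label{eq:guarantee}
J(g^{1*},g^2)\le v^u\qquad\text{for all }g^2.
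\end{equation}

Now let $g^1$ be any strategy in $\gm G^{\mathrm{special}}$. Repeat the
construction in (b), with beliefs given by \eqref{eq:pi} and with
\[
\gamma^1_c(x;u^1)=\Py(U^1_t=u^1\mid C_t=c,\,X_t=x),
\]
taken uniform when the conditioning event is null. This prescription is
determined by $g^1$ and $g^2_1,\dots,g^2_{t-1}$, so it is available when
$g^2_t$ is chosen. Given $C_t=c$, the action $U^2_t$ has law $\gamma^2_c$ and
is independent of $(X_t,U^1_t)$. Hence \eqref{eq:step} holds with
$\Theta_t=X_t$. The derivation of \eqref{eq:identity} used the profile only
through \eqref{eq:pi} and \eqref{eq:step}, so again $J(g^1,g^2)\ge v^u$. With
\eqref{eq:guarantee}, this shows that $S^u(\gm G^{\mathrm{special}})=v^u$.

A finite two-player zero-sum game with perfect recall has a Nash equilibrium
in behavioral strategies, by the minimax theorem and Kuhn's theorem
\cite{vN,Kuhn}. This applies to $\gm G^{\mathrm{special}}$, where each player
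remembers its past information and actions. Let $g^{2*}$ be player 2's
strategy in such an equilibrium. Then $J(g^1,g^{2*})\ge v^u$ for all $g^1$. By
\eqref{eq:guarantee}, $(g^{1*},g^{2*})$ is an equilibrium of
$\gm G^{\mathrm{special}}$ with cost $v^u$. It is also an equilibrium of
$\gm H$, which only restricts player 1 to a set of strategies containing
$g^{1*}$. Theorem~\ref{thm:main}, applied to $\gm H$, gives $v^l=v^u$. \qed

\end{document}
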